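# ULTIMATELY PERIODIC OPTIMAL POLICIES IN ALMOST EVERY DISCOUNTED MDP WITH A STAGEWISE VARIANCE PENALTY

Claude

*Autonomous unpublished manuscript*

We study a finite Markov decision process whose expected discounted reward is reduced by a fixed positive multiple of the discounted sum of the variances of the one-stage rewards. We prove that, for an open set of full Lebesgue measure of transition probabilities, rewards and discount factors, every optimal policy is deterministic and ultimately periodic. One finite list of policies serves all initial distributions and all nearby data. For rational data in this set, a terminating algorithm finds the exact optimum. The same conclusions hold for optimal action sequences in discounted unobservable MDPs. Two-state examples show that the periods are unbounded and that the exceptional null set cannot be removed.

*Key words.* Markov decision processes, stagewise variance, periodic policies, turnpike theorems.

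**1. Periodic policies in variance-penalized MDPs—Introduction.** An ordinary discounted Markov decision process (MDP) is a finite problem in spite of its infinite horizon, because one of finitely many stationary policies is optimal. Filar, Kallenberg and Lee [5] showed that this remains true for two natural variance penalties. They also considered a third, the *stagewise variance*, which charges for the uncertainty of the reward at each date separately. Here they proved that an optimal Markov policy exists, noted that stationary policies can be strictly suboptimal, and gave a nonlinear program for the best stationary policy. This leaves open whether a truly optimal policy has any finite description.

We show that it almost always has one. Outside a closed null set of transition probabilities, rewards and discount factors, every optimal policy enters one of finitely many cycles of decision rules after a bounded number of stages. This is a periodic counterpart of the turnpike theorem of Shapiro [15]. Later work on variance criteria, such as Mannor and Tsitsiklis [12], Ma, Ma and Xia [10] and Xia and Ma [17], treats the variance of the total reward or the variance about a single overall mean. We know of no earlier result of the present kind for the stagewise variance.

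The proof also covers MDPs whose state is not observed. Their discounted threshold problem is undecidable in general (Madani, Hanks and Condon [11]), and finite descriptions of the value function are usually obtained from an added hypothesis such as Sondik's finite transience [16]. We obtain one for almost all data.

The closest results lie in dynamical systems. Hunt and Ott [8] conjectured that orbits maximizing a long-run average are typically periodic. Theorems in this direction were proved by Contreras [3], Bochi and Zhang [1], and Gao, Shen and Zhang [6]. In them the reward varies in an infinite-dimensional function space, whereas an MDP has only finitely many parameters. Typical periodicity is also known for certain families of piecewise contractions (Bruin and Deane [2]; Nogueira, Pires and Rosales [14]). There the switching surfaces are given in advance, while ours depend on the unknown optimal value.

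We borrow four ideas. The linearization of the variance by a product of two MDPs is from [5]. The plan of proving zero entropy first and periodicity afterwards is that of Morris [13] and Contreras [3]. The use of a compact family of analytic functions to get exponential lower bounds for almost every parameter follows Hochman [7]. The counting in §5 is of the kind used for piecewise contractions in [14]. The main new step, in §4, eliminates both the current distribution and the continuation value from a system of near-ties. What remains is one equation in the discount factor.

In §2 we state the results. In §3 we reduce them to the finiteness of a set of two-sided sequences. In §4 we prove that this set almost always has zero entropy, and in §5 that it is almost always finite. The examples are in §6.

**2. The stagewise variance-penalized MDP.** The state space is $E=\{1,\dots,N\}$, with $N\ge2$, and state $i$ has a finite action set $A(i)$. Action $a$ in state $i$ earns $r_{ia}$ and leads to $j$ with probability $p_{iaj}$. Let $X_t$, $Y_t$ and $R_t$ be the state, action and reward at stage $t=0,1,\dots$, and let $C$ be the class of all randomized, history-dependent policies. For an initial distribution $\beta$ and a fixed $\lambda\ge0$, the problem is

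$$\max_{\pi\in C}\ \sum_{t=0}^\infty\alpha^t\big[E_\pi(R_t)-\lambda\operatorname{Var}_\pi(R_t)\big].\tag{2.1}$$

THEOREM 2.1 ([5, Theorem 5.1], [4, p. 91]). *The maximum in* (2.1) *is attained. Given $\beta$ and a policy, there is a Markov policy under which each pair $(X_t,Y_t)$ has the same distribution.*

We allow some transitions to be forbidden. Fix sets $S(i,a)\subset E$ of permitted successors. Let $\mathcal G$ be the directed graph with an arc $(i,j)$ whenever $j\in S(i,a)$ for all $a\in A(i)$. Throughout we assume

**(S)** $\mathcal G$ is strongly connected and contains every loop $(i,i)$.

The main case is $S(i,a)=E$, which omits only a null set of MDPs. Let $\Theta$ be the set of data $\theta=(p,r,\alpha)$ in which $p_{ia\cdot}$ is a probability vector with support $S(i,a)$, the $r_{ia}$ are real, and $0<\alpha<1$. It is an open subset of an affine space, and we give it Lebesgue measure.

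A *rule* $f$ selects an action $f(i)\in A(i)$ in each state. Its transition matrix is $P_f$. Fix any nonempty set $F$ of rules. A *word* is a finite string of rules from $F$. For a word $w=w_0\cdots w_{k-1}$ put $|w|=k$ and $P_w=P_{w_0}\cdots P_{w_{k-1}}$. We write $w|t$ for the first $t$ letters of a word or sequence.

For a row vector $x\in\mathbb R^N$ define $g_f(x)=\sum_i x_ir_{if(i)}$ if $\lambda=0$. If $\lambda>0$ define

$$g_f(x)=\Big(\sum_i x_i\Big)\sum_i x_i\big(r_{if(i)}-\lambda r_{if(i)}^2\big)+\lambda\Big(\sum_i x_ir_{if(i)}\Big)^2.\tag{2.2}$$

Up to a factor $2$, this quadratic form is the reward of the product MDP of [5]. If the state has distribution $\mu$ and $f$ is used, the bracket in (2.1) equals $g_f(\mu)$. For a word or infinite sequence $w$, put

$$J(\mu,w)=\sum_{t<|w|}\alpha^tg_{w_t}(\mu P_{w|t}),\qquad V(\mu)=\max_{w\in F^{\mathbb N}}J(\mu,w).$$

A sequence attaining $V(\mu)$ is *optimal from $\mu$*. Each of its tails is optimal from the distribution then reached. A sequence is *ultimately periodic* if some tail is periodic.

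THEOREM 2.2. *Fix $\lambda\ge0$, the set $F$, and sets $S(i,a)$ satisfying* (S). *There is an open set $\Theta^*\subset\Theta$, whose complement has measure zero, with the following property. Every $\theta\in\Theta^*$ has a neighborhood $U$ and a finite set $\Pi$ of ultimately periodic sequences such that, for all data in $U$ and all initial distributions, every optimal sequence belongs to $\Pi$.*

The proof occupies §§3–5.

COROLLARY 2.1. *Let $\lambda>0$ and assume* (S). *For each $\theta$ in an open subset of $\Theta$ of full measure, there is a finite set $\Pi$ of ultimately periodic sequences of rules with the following property. For every $\beta$ and every $\pi\in C$ optimal in* (2.1), *some $w\in\Pi$ satisfies $Y_t=w_t(X_t)$ almost surely for all $t$. In particular, the optimal value is a maximum of finitely many quadratic forms in $\beta$.*

PROOF. Let $F$ contain all rules. Remove from $\Theta^*$ the hyperplanes $r_{ia}=r_{ia'}$, $a\ne a'$. Let $\pi$ be optimal, and take a Markov policy with the same one-stage distributions.

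Suppose that at some stage $t$ the pairs $(i,a)$ and $(i,a')$ both have positive probability. Transfer a small probability $s$, of either sign, from $a$ to $a'$ at that stage and state. All one-stage distributions are affine in $s$. The objective is a linear function of these distributions plus $\lambda\sum_k\alpha^k(ER_k)^2$, and $ER_t$ has nonzero slope in $s$. So the objective is strictly convex in $s$, which contradicts a maximum at $s=0$.

Hence $Y_t=w_t(X_t)$ almost surely for some sequence $w$. This sequence is optimal from $\beta$, and Theorem 2.2 applies. ■

COROLLARY 2.2. *Consider a discounted unobservable MDP satisfying* (S), *with the same actions in every state. For an open set of data of full measure, only finitely many action sequences are optimal for any initial distribution, and all are ultimately periodic. The value is then a maximum of finitely many linear functions of $\beta$.*

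PROOF. Take $\lambda=0$ and let $F$ consist of the constant rules. ■

**3. Two-sided optimal sequences.** Let $\delta$ be the smallest positive transition probability, and let $\bar r=\max|r_{ia}|$. Put

$$b=\frac{1+\bar r+3\lambda\bar r^2}{1-\alpha},\qquad \varepsilon_L=\max\big\{\alpha^L,\ (1-\delta^N)^{\lfloor L/N\rfloor}\big\}.$$

Both depend continuously on $\theta$, and $\varepsilon_L\to0$ geometrically, locally uniformly in $\theta$. On probability vectors, $J(\cdot,w)$ and $V$ are $b$-Lipschitz in the $\ell^1$ norm. Cutting $w$ after $L$ or more letters changes $J$ by at most $b\varepsilon_L$.

By (S), every entry of a product of $N$ matrices $P_f$ is at least $\delta^N$. Therefore

$$\|\mu P_u-\mu'P_u\|_1\le2\varepsilon_L\qquad(|u|=L)\tag{3.1}$$

for all distributions $\mu,\mu'$.

Let $\nu$ be the uniform distribution. Suppose $uv$ is a block of consecutive letters in an optimal sequence, with $|u|=L$ and $|v|\ge L$. The actual distribution at the start of $v$ is within $2\varepsilon_L$ of $\nu P_u$, so

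$$|J(\nu P_u,v)-V(\nu P_u)|\le5b\varepsilon_L.\tag{3.2}$$

By (3.1), every $\omega\in F^{\mathbb Z}$ determines distributions

$$\mu_t(\omega)=\lim_{L\to\infty}\nu P_{\omega_{t-L}}\cdots P_{\omega_{t-1}},$$

which are continuous in $(\omega,\theta)$. Define

$$\Omega(\theta)=\{\omega\in F^{\mathbb Z}:\ \omega_t\omega_{t+1}\cdots\text{ is optimal from }\mu_t(\omega)\text{ for every }t\}.$$

This set is compact and invariant under shifts. We put

$$\Theta^*=\{\theta\in\Theta:\ \Omega(\theta)\text{ is finite}\}.$$

To approximate $\Omega(\theta)$, let $V_L(\mu)=\max_{|v|=L}J(\mu,v)$ and

$$\mathcal A_L=\{uv:\ |u|=|v|=L,\ \ J(\nu P_u,v)>V_L(\nu P_u)-7b\varepsilon_L\}.$$

Let $\Sigma_L$ and $\Pi_L$ be the sets of two-sided and one-sided sequences, respectively, all of whose blocks of length $2L$ lie in $\mathcal A_L$. These sets are formed with the data $\theta$.

LEMMA 3.1. (i) *For each $L$ there is a neighborhood $U_L$ of $\theta$ such that, for $\theta'\in U_L$, every optimal sequence lies in $\Pi_L$ and $\Omega(\theta')\subset\Sigma_L$.*

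(ii) *For each $m$ and all sufficiently large $L$, every block of length $m$ occurring in $\Sigma_L$ occurs in $\Omega(\theta)$.*

PROOF. By (3.2), a block $uv$ of an optimal sequence, with $|u|=|v|=L$, satisfies $J(\nu P_u,v)\ge V_L(\nu P_u)-6b\varepsilon_L$. Each of the finitely many words of length $2L$ outside $\mathcal A_L$ violates this inequality strictly at $\theta$, and hence near $\theta$. This proves (i).

Suppose elements of $\Sigma_L$ converge to $\omega$ along a sequence $L\to\infty$. Passing to the limit in the definition of $\mathcal A_L$, at each position, gives $\omega\in\Omega(\theta)$. If (ii) failed, we could shift the offending blocks to the origin and obtain such a limit outside $\Omega(\theta)$. ■

In particular, $\Sigma_L$ and $\Omega(\theta)$ are nonempty.

LEMMA 3.2. (i) *If $\Omega(\theta)$ is finite, then $\Sigma_L=\Omega(\theta)$ for all large $L$.*

(ii) *If $\Sigma_L$ is finite, then $\Pi_L$ is a finite set of ultimately periodic sequences.*

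PROOF. The elements of a finite shift-invariant set have a common period, say $d$. A two-sided sequence whose blocks of length $d+1$ all occur in that set has period $d$ and belongs to the set. So (i) follows from Lemma 3.1.

For (ii), an element of $\Pi_L$ repeats some block of length $2L$ within $|\mathcal A_L|$ steps. Its tail from the first occurrence of that block extends to an element of $\Sigma_L$, by repeating the intervening loop to the left. There are finitely many such initial pieces and tails, and the tails are periodic. ■

The two lemmas show that $\Theta^*$ is open and has the property stated in Theorem 2.2. It remains to prove that it has full measure.

Let $\mathcal N(m)$ be the number of words of length $m$ occurring in $\Omega(\theta)$. Since $\mathcal N$ is submultiplicative, the *entropy*

$$h(\theta)=\lim_{m\to\infty}\frac{\log\mathcal N(m)}m=\inf_m\frac{\log\mathcal N(m)}m$$

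exists. By Lemma 3.1 it is upper semicontinuous in $\theta$, and therefore measurable.

**4. The product MDP and the entropy of optimal sequences.** Let $\mathcal H$ be the space of quadratic forms on $\mathbb R^N$ if $\lambda>0$, and of linear forms if $\lambda=0$. Put $n=\dim\mathcal H$. For a word $w$, define a linear operator $T_w$ on $\mathcal H$ and an element $\Phi_w(\alpha)$ of $\mathcal H$ by

$$(T_wH)(x)=H(xP_w),\qquad \Phi_w(\alpha)=\sum_{t<|w|}\alpha^t\,T_{w|t}\,g_{w_t}.$$

Then $J(\mu,w)$ is the value of $\Phi_w$ at $\mu$, and

$$\Phi_{ws}=\Phi_w+\alpha^{|w|}T_w\Phi_s.\tag{4.1}$$

It is essential below that $T_w$ does not depend on $\alpha$.

LEMMA 4.1. *Almost every $(p,r)$ satisfies the following condition.*

**(G)** *For all distinct $f,f'\in F$, every word $w$, and all $0\le t_1<\dots<t_n\le|w|$, the forms $T_{w|t_l}(g_f-g_{f'})$, $l=1,\dots,n$, are linearly independent.*

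PROOF. The condition requires countably many determinants to be nonzero, and each is a polynomial in $(p,r)$. It suffices to make each one nonzero at some point of the closure of the parameter set.

We first construct a stochastic matrix $P$ supported on $\mathc G$ with two properties:

(a) its eigenvalues $\sigma_i$ are positive, and the products $\sigma_i\sigma_j$, $i\le j$, are distinct;

(b) its left eigenvectors have no zero entries.

Consider $\operatorname{diag}(d_1,\dots,d_N)+\eta B$, where the $d_i$ are distinct primes, and $B$ is positive on the arcs of $\mathcal G$ other than loops and zero elsewhere. For small $\eta>0$, property (a) holds. Normalize the left eigenvector whose eigenvalue is near $d_i$ to have $i$th entry $1$. Iterating the eigenvector equation shows that its $j$th entry is

$$\eta^{\ell}\sum\ \prod_{m=1}^{\ell}\frac{B_{s_{m-1}s_m}}{d_i-d_{s_m}}+O(\eta^{\ell+1}),$$

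where the sum is over the shortest paths $i=s_0,\dots,s_\ell=j$. Different paths give different monomials in $B$, so we can choose $B$ to make all these sums nonzero. This gives (b) for small $\eta$. Now divide by the Perron root and conjugate by the diagonal matrix of the right Perron vector. The result is stochastic and retains (a) and (b).

Let $v_1,\dots,v_N$ be the left eigenvectors of $P$, with $v_1$ the stationary distribution. The others have coordinate sum zero. Write $x=\sum_j\xi_jv_j$, so that $\sum_ix_i=\xi_1$.

Choose a state $s$ with $a=f(s)\neq f'(s)$. By (b), the linear form $x_s$ involves every $\xi_j$. Regard $g_f-g_{f'}$ as a polynomial in $r$. If $\lambda=0$, the coefficient of $r_{sa}$ is $x_s$. If $\lambda>0$, the coefficients of the monomials $r_{sa}$ and $r_{sa}^2$ are $\xi_1x_s$ and $\lambda(x_s^2-\xi_1x_s)$. In either case, each of the $n$ monomials in $\xi$ has as its coefficient a nonzero polynomial in $r$. Choose $r$ making all these coefficients nonzero.

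Finally, give every action in state $i$ the $i$th row of $P$. Then each one-letter operator multiplies the $n$ monomials in $\xi$ by the same distinct positive numbers $\tau_1,\dots,\tau_n$. The determinant in (G) is thus a nonzero multiple of $\det(\tau_m^{t_l})$. This is nonzero because, by Descartes' rule of signs, a nonzero polynomial with at most $n$ terms has fewer than $n$ positive roots. ■

The next estimate is standard (compare [7]).

LEMMA 4.2. *Let $\mathcal F$ be a family of power series with real coefficients, uniformly bounded on compact subsets of the complex unit disc. Suppose that, for some $m$ and $c>0$, every member has a coefficient of degree at most $m$ and modulus at least $c$. Then for each $\bar\alpha<1$ there are $C_0,\gamma>0$ such that*

$$\operatorname{meas}\{\alpha\in[0,\bar\alpha]:\ |\varphi(\alpha)|\le\varepsilon\}\le C_0\varepsilon^\gamma\qquad(\varphi\in\mathcal F,\ \varepsilon>0).$$

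PROOF. There are $q$ and $c'>0$ such that, at each point of $[0,\bar\alpha]$, each $\varphi$ has a derivative of order at most $q$ with modulus at least $2c'$. Otherwise Montel's theorem would give a limit function with a zero of infinite order, contrary to the hypothesis on the coefficients.

The derivatives up to order $q+1$ are uniformly bounded. So $[0,\bar\alpha]$ splits into a bounded number of intervals, on each of which $|\varphi^{(j)}|\ge c'$ for some $j\le q$. If $j=0$ and $\varepsilon<c'$, the interval contributes nothing.

Let $j\ge1$, and suppose the interval contributes measure greater than $jd$. Then it contains $j+1$ points, mutually at least $d$ apart, where $|\varphi|\le\varepsilon$. The mean value theorem for divided differences gives $c'/j!\le(j+1)\varepsilon/d^j$. Hence the contribution is $O(\varepsilon^{1/j})$. ■

Put $M=n^2+n$. A *$K$-comb of length $k$* is a tuple $(w^0,w^1,\dots,w^M)$ of words of length $k$ such that:

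- for $j\ge1$, the word $w^j$ first differs from $w^0$ at position $t_j$, where $t_1<\dots<t_M<K$;
- the pair of letters $(w^j_{t_j},w^0_{t_j})=(f,f')$ is the same for all $j\ge1$.

Fix $(p,r)$. The $M$ operators $T_{w^j}-T_{w^0}$ lie in a space of dimension $n^2$. For each comb we can therefore choose orthonormal vectors $c^1,\dots,c^n\in\mathbb R^M$, independent of $\alpha$, with

$$\sum_{j=1}^Mc^l_j\,(T_{w^j}-T_{w^0})=0,\qquad l=1,\dots,n.\tag{4.2}$$

Using the basis of monomials in $x$, define

$$H_l(\alpha)=\sum_{j=1}^Mc^l_j\big(\Phi_{w^j}(\alpha)-\Phi_{w^0}(\alpha)\big),\qquad \Delta(\alpha)=\det\big(H_1(\alpha),\dots,H_n(\alpha)\big).\tag{4.3}$$

Relation (4.2) will remove the continuation value from a system of ties. The determinant will remove the current distribution.

LEMMA 4.3. *Let $(p,r)$ satisfy* (G). *For almost every $\alpha\in(0,1)$ and every $K$, there is $\Lambda>0$ such that $|\Delta(\alpha)|\ge e^{-\Lambda k}$ for all $k$ and all $K$-combs of length $k$.*

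PROOF. Fix $K$. We check that the polynomials $\Delta$ satisfy the hypotheses of Lemma 4.2. The forms $T_ug_f$ are uniformly bounded on the probability simplex, so they have uniformly bounded coefficients. Hence the $\Delta$ are uniformly bounded on compact subsets of the unit disc.

By the definition of a comb,

$$\Phi_{w^j}-\Phi_{w^0}=\alpha^{t_j}\big(Q_j+O(\alpha)\big),\qquad Q_j=T_{w^0|t_j}(g_f-g_{f'}).$$

By (G), any $n$ of the $Q_j$ are independent.

Consider (4.3) for *any* orthonormal $c^1,\dots,c^n$, whether or not (4.2) holds. Bring these vectors to echelon form, with leading positions $j_1<\dots<j_n$. This multiplies $\Delta$ by a nonzero constant. The coefficient of $\alpha^{t_{j_1}+\dots+t_{j_n}}$ is then a nonzero multiple of $\det(Q_{j_1},\dots,Q_{j_n})$. So $\Delta$ has a nonzero coefficient of degree less than $nK$.

The coefficients of degree less than $nK$ depend only on the words cut after $nK$ letters and, continuously, on $c^1,\dots,c^n$. There are finitely many such words, and the orthonormal families form a compact set. Hence the largest modulus of these coefficients is bounded below, uniformly over $K$-combs of all lengths.

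Lemma 4.2 now applies. The set of $\alpha\le\bar\alpha$ at which some $K$-comb of length $k$ has $|\Delta(\alpha)|\le e^{-\Lambda k}$ has measure at most

$$|F|^{(M+1)k}\,C_0\,e^{-\gamma\Lambda k}.$$

For large $\Lambda$ this is summable in $k$. By the Borel–Cantelli lemma, for almost every $\alpha\le\bar\alpha$ the required inequality holds for all but finitely many combs. Discard the countably many roots of the polynomials $\Delta$, and increase $\Lambda$ to cover the remaining combs. Finally let $\bar\alpha\to1$ along a sequence, and intersect over $K$. ■

THEOREM 4.1. *If $(p,r)$ satisfies* (G), *then $h(p,r,\alpha)=0$ for almost every $\alpha$. Consequently $h=0$ almost everywhere in $\Theta$.*

PROOF. Take $\alpha$ as in Lemma 4.3, and fix $K$ and the corresponding $\Lambda$. Choose an integer $D$ so large that

$$\alpha^{-k}\varepsilon_{Dk}=o(e^{-\Lambda k})\qquad(k\to\infty).\tag{4.4}$$

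Let $L=Dk$. For words $u,s$ of length $L$, let $\mathcal W(u,s)$ be the set of words $w$ of length $k$ such that $uws$ occurs in $\Omega(\theta)$.

We claim that, for large $k$, no set $\mathcal W(u,s)$ contains words $yw^0,\dots,yw^M$ with $(w^0,\dots,w^M)$ a $K$-comb. Suppose one did. By (3.2), the numbers $J(\nu P_u,yw^js)$ differ from one another by at most $10b\varepsilon_L$. Put $\mu=\nu P_uP_y$ and $k'=k-|y|$. Subtract the common reward earned during $y$ and use (4.1). This gives

$$\Big|\Big[\Phi_{w^j}-\Phi_{w^0}+\alpha^{k'}(T_{w^j}-T_{w^0})\Phi_s\Big](\mu)\Big|\le10b\,\alpha^{-k}\varepsilon_L .$$

Multiply by $c^l_j$ and sum over $j$. By (4.2), the terms containing $\Phi_s$ cancel. So each form $H_l(\alpha)$ has value $O(\alpha^{-k}\varepsilon_L)$ at $\mu$.

The coefficient matrix of $H_1,\dots,H_n$ is bounded independently of $k$ and of the comb. We have just bounded its product with the vector of monomials of $\mu$, and that vector has an entry at least $N^{-2}$. By Cramer's rule,

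$$|\Delta(\alpha)|=O(\alpha^{-k}\varepsilon_L).$$

But Lemma 4.3 gives $|\Delta(\alpha)|\ge e^{-\Lambda k'}\ge e^{-\Lambda k}$. This contradicts (4.4) and proves the claim.

Call $t$ a *branching position* of $w\in\mathcal W(u,s)$ if another member of this set first differs from $w$ at $t$. Any $K$ consecutive positions include fewer than $M|F|^2$ branching positions of $w$. Otherwise $M$ of them would involve the same pair of letters, contradicting the claim.

A tree in which each node has at most $|F|$ children, and each path from the root branches at most $m$ times, has at most $|F|^m$ leaves. Therefore

$$|\mathcal W(u,s)|\le|F|^{M|F|^2(k/K+1)},$$

and so, for large $k$,

$$\mathcal N\big((2D+1)k\big)\le\mathcal N(Dk)^2\,|F|^{M|F|^2(k/K+1)}.$$

Take logarithms, divide by $k$, and let $k\to\infty$. We obtain

$$(2D+1)h\le2Dh+\frac{M|F|^2\log|F|}K.$$

The constant $D$ cancels, and $K$ is arbitrary, so $h=0$. The last assertion follows from Lemma 4.1 and Fubini's theorem. ■

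**5. From zero entropy to periodicity.** A *fork* is a pair $\omega,\omega'\in F^{\mathbb Z}$ that agree at all negative times and differ at time $0$. Its *gap* is the function

$$G(\theta)=J\big(\mu_0(\omega),\omega_0\omega_1\cdots\big)-J\big(\mu_0(\omega),\omega'_0\omega'_1\cdots\big).$$

A fork contained in $\Omega(\theta)$ has $G(\theta)=0$.

LEMMA 5.1. *If $\Omega(\theta)$ is infinite, it contains a fork.*

PROOF. Suppose it contains none. By compactness there is $L$ such that, within $\Omega(\theta)$, any $L$ consecutive letters determine the next one. Then $\mathcal N(m)\le\mathcal N(L)$ for all $m\ge L$, and so $\Omega(\theta)$ has at most $\mathcal N(L)$ elements. ■

LEMMA 5.2. *For each compact box $U_0\subset\Theta$ there are $C_1,\gamma_1>0$ such that every fork satisfies*

$$\operatorname{meas}\{\theta\in U_0:\ |G(\theta)|\le\varepsilon\}\le C_1\varepsilon^{\gamma_1}\qquad(0<\varepsilon\le1).$$

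PROOF. Choose $i$ with $a=\omega_0(i)\ne\omega'_0(i)$. Let $m_t$ and $m'_t$ be the probabilities of the pair $(i,a)$ at stage $t$ along the two branches. Thus $m'_0=0$ and $\delta^N\le m_0\le1-\delta^N$.

As a function of $r_{ia}$, the gap is a polynomial of degree at most two if $\lambda>0$, and at most one if $\lambda=0$. The coefficient of that power is

$$\varphi(\alpha)=\sum_{t\ge0}\alpha^t\big[\psi(m_t)-\psi(m'_t)\big],$$

where $\psi(m)=-\lambda m(1-m)$ in the first case and $\psi(m)=m$ in the second.

This series does not involve $r$. Its coefficients are bounded and its constant term is bounded away from zero, uniformly over forks and over $U_0$. By Lemma 4.2, for each $p$, we have $|\varphi(\alpha)|\le\sqrt\varepsilon$ only on a set of $\alpha$ of measure $O(\varepsilon^{\gamma/2})$. For every other $\alpha$, and any values of the other rewards, the set of $r_{ia}$ with $|G|\le\varepsilon$ has measure $O(\varepsilon^{1/4})$. Now apply Fubini's theorem. ■

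PROOF OF THEOREM 2.2. Let $h(\theta_0)=0$. Take a compact box $U_0\subset\Theta$ with $\theta_0$ in its interior, and let $\gamma_1$ be as in Lemma 5.2. There is $\rho<1$ such that $b\varepsilon_L=O(\rho^L)$ on $U_0$. Choose $\eta>0$ with

$$e^{4\eta}\rho^{\gamma_1}<1.$$

Since $h(\theta_0)=0$, some $m$ satisfies $\mathcal N(m)\le e^{\eta m}$ at $\theta_0$. By Lemma 3.1 there is a neighborhood $U\subset U_0$ of $\theta_0$ such that all blocks of length $m$ in the sets $\Omega(\theta)$, $\theta\in U$, occur in $\Omega(\theta_0)$. These sets together therefore contain only $O(e^{\eta j})$ blocks of length $j$.

Classify the forks contained in these sets by their letters at times $-L,\dots,L-1$. There are $O(e^{4\eta L})$ classes; choose one fork from each. The gaps of two forks in one class differ by at most $8b\varepsilon_L=O(\rho^L)$ throughout $U_0$.

If $\theta\in U\setminus\Theta^*$, then by Lemma 5.1 one of the chosen forks has $|G(\theta)|=O(\rho^L)$. Lemma 5.2 gives

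$$\operatorname{meas}(U\setminus\Theta^*)=O\big(e^{4\eta L}\rho^{\gamma_1L}\big).$$

Letting $L\to\infty$ shows that $U\setminus\Theta^*$ is a null set.

Countably many such neighborhoods cover $\{h=0\}$, which has full measure by Theorem 4.1. Hence $\Theta^*$ has full measure. Its other properties were established in §3. ■

COROLLARY 5.1. *There is an algorithm which takes $F$ and rational $\lambda$, $\beta$ and $\theta$ satisfying* (S), *and which halts exactly when $\theta\in\Theta^*$. On halting, it returns the rational number $V(\beta)$ and an ultimately periodic optimal sequence. In particular, it solves* (2.1) *exactly for all rational data in the open set of Corollary* 2.1.

PROOF. For $L=1,2,\dots$ compute $\mathcal A_L$ in rational arithmetic. Form the graph that joins one word of $\mathcal A_L$ to another when the second can follow the first after a shift by one letter. Repeatedly delete vertices with no predecessor or no successor. The set $\Sigma_L$ is finite exactly when the remaining graph is a disjoint union of cycles. By Lemmas 3.1 and 3.2, this happens for some $L$ if and only if $\theta\in\Theta^*$.

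When it happens, list $\Pi_L$ as in the proof of Lemma 3.2. The list contains every optimal sequence. The value of a sequence $ywww\cdots$ is obtained by evaluating at $\beta$ the form

$$\Phi_y+\alpha^{|y|}T_y\big(I-\alpha^{|w|}T_w\big)^{-1}\Phi_w.$$

The inverse exists because $T_w$ does not increase the supremum norm on the probability simplex. Return the best sequence on the list. ■

**6. Long periods and aperiodic policies.** The following two-state process shows that "periodic" cannot be replaced by "stationary", nor "almost every" by "every". Take $\lambda=1$.

- State 1 has one action. It earns $0$ and leads to state 2 with probability $q$.
- In state 2, *waiting* earns $0$ and keeps the process there with probability $q_0$.
- In state 2, *collecting* earns $r$ and keeps the process there with probability $q_1$.

Let $z$ be the probability of state 2. Waiting and collecting change $z$ to

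$$\phi_0(z)=q+(q_0-q)z\qquad\text{and}\qquad\phi_1(z)=q+(q_1-q)z,$$

respectively. Their penalized rewards are $0$ and $r^2z(z-1+1/r)$.

PROPOSITION 6.1. *For every $m$ there is a nonempty open set of two-state data for which no optimal sequence is ultimately periodic with period at most $m$.*

PROOF. Take $q=1/(2m)$, $q_0=1-q/2$, $q_1=q$, $r=2$ and any $\alpha$. Collecting is profitable exactly when $z>1/2$. Waiting drives $z$ towards $2/3$, so $V>0$ everywhere.

Collecting resets $z$ to $q$, and each wait adds at most $q$. So a two-sided sequence of period at most $m$ collects only when $z\le1/2$, and its value is at most $0$. Each of these finitely many sequences is therefore strictly suboptimal. By continuity it stays outside $\Omega$ when all the data are slightly changed. But the periodic part of an ultimately periodic optimal sequence belongs to $\Omega$, by passage to the limit along its tails. ■

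PROPOSITION 6.2. *There are two-state data, with all transition probabilities positive, for which no optimal sequence is ultimately periodic.*

PROOF. The argument adapts a classical one for discontinuous circle maps (Keener [9]). Fix $0<q<q_1<q_0<1$. The fixed points $z_0,z_1$ of $\phi_0,\phi_1$ satisfy $q<z_1<z_0<1$. Let $1-1/r$ range over a compact subinterval of $(q,1)$ with $[z_1,z_0]$ in its interior.

After the first stage $z\ge q$. The advantage of collecting over waiting, divided by $z$, is

$$r^2(z-1+1/r)+\alpha\big[V(\phi_1(z))-V(\phi_0(z))\big]/z.$$

On $[q,1]$ the last term has size and Lipschitz constant $O(\alpha)$. For small $\alpha$ the expression is therefore strictly increasing, with a unique zero $c=1-1/r+O(\alpha)$ that is continuous in $r$. Optimal sequences wait below $c$ and collect above $c$, and every $c\in[z_1,z_0]$ occurs for some $r$.

Call an orbit obeying this rule, with either choice at $c$, a $c$-orbit. An ultimately periodic optimal sequence would converge to a periodic $c$-orbit. It thus suffices to find $c$ for which there is none.

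We first show that each $c\in[z_1,z_0]$ has at most one periodic $c$-orbit. Considering its extreme points shows that such an orbit lies in $[\phi_1(c),\phi_0(c)]$. Moreover,

$$\phi_0(\phi_1(c))-\phi_1(\phi_0(c))=q(q_0-q_1)>0.$$

So all images under collecting lie below all images under waiting. Each point therefore determines its predecessor and the action taken there.

Suppose there were two periodic orbits. The dynamics would permute their union by a cyclic shift of its increasing order. The gaps between cyclically adjacent points would then also form two cycles. The gap separating the waiting points from the collecting points maps to the gap joining the largest point to the smallest. In the other cycle, every gap is an interval mapped onto the next by a strict contraction, which is impossible.

For each periodic word, the set of $c\in[z_1,z_0]$ for which its orbit is a $c$-orbit is closed. Different orbits give disjoint sets, and the two constant words give $\{z_1\}$ and $\{z_0\}$. By Sierpiński's theorem, a compact interval is not a union of countably many disjoint closed sets of which at least two are nonempty. Hence some $c$ has no periodic $c$-orbit. ■

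REMARK 6.1. The discount factor is one of the variables in Theorem 2.2. By Fubini's theorem, for almost every $\alpha$ the conclusion holds for almost every $(p,r)$. We have not proved this for each prescribed $\alpha$, for the long-run average criterion, or for transition patterns violating (S). The proof also gives no bound on the running time in Corollary 5.1.
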